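# Entropy Thresholds for the Cryptographic Hardness of Learning Constant Depth Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kharitonov showed, under factoring assumptions, that Boolean formulas are hard to learn with membership queries on every distribution of Rényi entropy $\omega(\log n)$, and that constant depth circuits are hard to learn on the uniform distribution. He left open whether the second result extends as far as the first. We determine how far it extends.

If factoring is sub-exponentially hard, then circuits of one fixed depth cannot be predicted with constant advantage, in time polynomial in $n$ and their size, on *any* distribution of Rényi entropy $2^{\omega(\sqrt{\log n})}$. This is optimal. For every constant $A$ there is, unconditionally, a distribution of entropy at least $2^{A\sqrt{\log n}}$ on which circuits of every constant depth are learnable in polynomial time. We also find the thresholds for weak prediction and for circuits of polynomial size.

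Assuming only polynomial hardness of factoring, we show that for every $\delta>0$, polynomial size circuits of depth $\delta\log n/\log\log n$ are hard to predict with constant advantage on all non-trivial distributions. This order of depth is necessary. Finally, we characterize the distributions on which $AC^0$ is weakly predictable.

## 1 Introduction

Most cryptographic lower bounds for learning concern a single distribution of examples. Kharitonov [17] proved a bound that holds on essentially all of them. Call a distribution on $\{0,1\}^n$ *non-trivial* if its Rényi entropy is $\omega(\log n)$. If factoring Blum integers is hard, then Boolean formulas and constant depth threshold circuits are not weakly predictable with membership queries on any non-trivial distribution. For $AC^0$ he proved hardness on the uniform distribution, assuming that factoring is sub-exponentially hard. In his Section 6 he noted that he could extend this only to some of the non-trivial distributions. His general argument begins by applying a universal hash function to the example, and small constant depth circuits cannot compute one [23].

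Later work strengthened these results in other respects. Naor and Reingold [24] constructed pseudo-random functions in $TC^0$. Applebaum and Raykov [3] and Daniely and Vardi [11] proved hardness at depth three for uniform random examples, under assumptions about local functions. Vardi [26] proved distribution-free hardness for decision trees from sub-exponential LWE. Köbler and Lindner [18] treated all non-trivial samplable distributions, but for unrestricted circuits. On the algorithmic side, the quasi-polynomial algorithm of Linial, Mansour, and Nisan [21] has been extended to product distributions and small mixtures of them [5], and to certain graphical models [9, 12]. We know of no earlier answer to the question of how much entropy forces constant depth circuits to be hard.

Here we answer this question. As in [17], the learner may use membership queries and time polynomial in $n$ and the size $s$ of the target. The results for constant depth are as follows. The hardness results assume that factoring is sub-exponentially hard, and the learning algorithms are unconditional.

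| Size of target | Advantage | Hard on every distribution of entropy at least | Easy on some distribution of entropy at least |
|---|---|---|---|
| any $s$ | constant | $2^{\omega(\sqrt{\log n})}$ | any given $2^{O(\sqrt{\log n})}$ |
| any $s$ | $1/\mathrm{poly}(n,s)$ | $n^{\Omega(1)}$ | any given $n^{o(1)}$ |
| $\mathrm{poly}(n)$ | $1/\mathrm{poly}(n)$ | $n/\log^{O(1)}n$ | any given $n/\log^{\omega(1)}n$ |

The first row is the main result (Theorems 1 and 5). The other two rows show that it must refer to constant advantage and must allow $s$ to be super-polynomial in $n$. Above the threshold we also obtain matching bounds on the exponent: on the easiest distribution of entropy $k\le n^{1/(8d)}$, learning circuits of a sufficiently large constant depth $d$ takes time
$$(ns)^{2^{\Theta(d\log^2k/\log n)}}.$$

Second, we return to all non-trivial distributions and to the polynomial assumption of [17]. Polynomial size circuits of depth $\delta\log n/\log\log n$ are hard to predict with constant advantage on every such distribution (Theorem 2). For $\delta<1$ these circuits cannot even compute parity [15]. The statement is false for every depth $o(\log n/\log\log n)$ (Theorem 6).

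Third, we give a criterion for an individual distribution. The class $AC^0$ is weakly predictable, non-uniformly, exactly when the Rényi entropy that its own circuits can detect is $O(\log n)$. In that case one labeled example suffices (Theorem 4).

Our hard concepts have the form introduced in [17]: a hash of the example selects an output bit of the $x^2\bmod N$ generator. The main new ingredients are a shallow hash function fitted to the distribution (Lemma 5) and a tree of random subcubes on which learning is easy (Lemmas 8 and 9). The hardness entries in the last two rows need only sparse hashing, which is familiar from work on extractors in $AC^0$ [7, 10, 14].

Logarithms are to base two, $\lambda=\lceil\log n\rceil$, and all statements are for sufficiently large $n$.

## 2 The Learning Model

### 2.1 Representations of concepts

Targets are circuits of unbounded fan-in AND and OR gates over literals. Size is the number of gates. Internal negations can be removed by doubling the size. We write $\mathcal C(d,s)$ for the class of functions on $\{0,1\}^n$ computed in depth at most $d$ and size at most $s$.

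### 2.2 Prediction with queries

We use the model of [17]. A *predictor* for a class $\mathcal C$ on a distribution $D$ may request labeled examples from $D$ and make membership queries. It then receives a challenge drawn from $D$ and guesses its label, with no further queries. Its *error* is the largest probability of a wrong guess over targets in $\mathcal C$. Its *advantage* is $1/2$ minus its error. *Weak* prediction means inverse polynomial advantage.

Our lower bounds allow the predictor to be a randomized oracle circuit, with ordinary gates of fan-in two, that depends arbitrarily on $n$, $s$ and $D$. A predictor of size $T$ makes at most $T$ oracle calls. An algorithm running in time $T$ gives a predictor of size $\mathrm{poly}(n,T)$.

For independent $X,Y\sim D$, the Rényi entropy and the minimum entropy are
$$\mathrm{Re}(D)=-\log\Pr[X=Y],\qquad \mathrm{Me}(D)=-\log\max_xD(x).$$
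They satisfy $\mathrm{Re}(D)/2\le\mathrm{Me}(D)\le\mathrm{Re}(D)$.

## 3 The $x^2\bmod N$ Generator

### 3.1 Background

Let $N$ be the product of two random distinct $m$-bit primes congruent to $3$ modulo $4$. We use the two assumptions of [17], in the non-uniform form adopted there for arbitrary distributions.

**(F)** For every polynomial $p$ and all large $m$, no circuit of size $p(m)$ factors $N$ with probability $1/p(m)$.

**(SF)** There is $0<\alpha<1$ such that, for all large $m$, no circuit of size $2^{m^\alpha}$ factors $N$ with probability $2^{-m^\alpha}$.

Under (SF), hidden constants may depend on $\alpha$.

A *seed* consists of $N$, a random quadratic residue $x_0\in\mathbb Z_N^*$, and a random string $r\in\{0,1\}^{2m}$. Let $b_i$ be the inner product modulo $2$ of $r$ with the binary expansion of $x_0^{2^i}\bmod N$. We use the standard security reduction for this generator ([6, 13]; see [17, Section 5.1]).

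**Fact 1.** *There is a constant $a$ with the following property. If a circuit of size $T$ distinguishes $b_0\cdots b_{L-1}$ from a uniform string with gap at least $1/T$, then a circuit of size $(mLT)^a$ factors $N$ with probability at least $(mLT)^{-a}$.*

### 3.2 From hash functions to hard concepts

The first lemma is folklore. The second is essentially Theorem 2 of [17], whose proof was omitted there.

**Lemma 1.** *For every integer $\sigma\ge2$, a fan-in two formula of depth $\Delta$ has an equivalent circuit of depth $O(1+\Delta/\log\sigma)$ and size $O(2^{\Delta+\sigma})$.*

**Proof:** Cut the formula into pieces of height $\lfloor\log\sigma\rfloor$. Each piece has at most $\sigma$ inputs. Replace it by its disjunctive normal form. ∎

**Lemma 2.** *For a fixed seed and $\ell\le m$, the function $i\mapsto b_i$ on $\ell$-bit integers has a formula of depth $O(\log m)$.*

**Proof:** Hard-wire the numbers $2^{2^j}\bmod\varphi(N)$ and $x_0^{2^j}\bmod N$ for $j<2m$. Multiply those of the first list that are selected by the bits of $i$, and reduce, to get $e=2^i\bmod\varphi(N)$. Do the same with the second list and the bits of $e$ to get $x_0^e\bmod N=x_0^{2^i}\bmod N$. Take the inner product with $r$. Iterated multiplication and division have non-uniform formulas of logarithmic depth [4]. ∎

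**Definition 1.** *A function $h$ on $\{0,1\}^n$ is $(v,\eta)$-spreading for $D$ if there is a set $G$ with $D(G)\ge1-\eta$ such that $D(G\cap h^{-1}(y))\le2^{-v}$ for every $y$.*

In particular, $h$ is $(v,0)$-spreading if $\mathrm{Re}(h(D))\ge2v$. The next lemma is the reduction of [17] in the form we need.

**Lemma 3.** *Let $\sigma,\ell$ be integers with $\log n\le\sigma\le\ell\le2^\sigma$. Let $h$ be $(v,\eta)$-spreading for $D$, and let it be computed by a circuit of depth $d$, size at most $2^\sigma$, and at most $\ell$ outputs. Then every predictor of size $T\le2^\ell$ for $\mathcal C(d',2^{O(\sigma)})$ on $D$ has advantage at most*
$$\eta+T2^{-v}+2^{-\ell}$$
*in each of the following cases.*

*(a) (SF) holds, and $d'=d+O(\log\ell/\log\sigma)$.*

*(b) (F) holds, $\ell=O(\log n)$, and $d'=d+O(\delta\log n/\log\log n)$ for a fixed $0<\delta\le1$. Here the constants hidden in the depth and size are absolute.*

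**Proof:** Take $m=\lceil\ell^{2/\alpha}\rceil$ in case (a) and $m=\lceil n^\delta\rceil$ in case (b). By Lemmas 1 and 2, for every seed the concept $x\mapsto b_{h(x)}$ has the stated depth and size.

Given a string $w$ of length $2^\ell$, run the predictor on the target $x\mapsto w_{h(x)}$ and accept if its guess is correct. If the predictor has advantage $\gamma$ and $w=b_0\cdots b_{2^\ell-1}$, this test accepts with probability at least $1/2+\gamma$.

Now let $w$ be uniform. The predictor sees at most $T$ entries of $w$ before it receives the challenge $X$. The probability that $h(X)$ is one of these positions is at most $\eta+T2^{-v}$. Otherwise the label of $X$ is a fair bit independent of the predictor's view. So the test accepts with probability at most $1/2+\eta+T2^{-v}$.

If the claimed bound fails, the test has gap greater than $2^{-\ell}$. By averaging, we can fix its coins and its samples from $D$ without reducing the gap. The result is a circuit of size $2^{O(\ell)}$. Fact 1 gives a factoring circuit of size $2^{O(\ell)}$ with success probability $2^{-O(\ell)}$. This contradicts (SF) in case (a), since $m^\alpha\ge\ell^2$. It contradicts (F) in case (b), since $2^{O(\ell)}=\mathrm{poly}(m)$. ∎

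## 4 Main Hardness Results

By Lemma 3, it suffices to find a shallow circuit of size $2^{O(\sigma)}$ that spreads $D$ with $v$ much larger than $\sigma$. Such a circuit can store about $2^\sigma$ typical examples and subtract a nearby one from its input. The difference is a sparse vector, and a suitable sample of its coordinates can be hashed in small depth.

This separates points whose distance is not much smaller than their distance to the stored examples. It fails if most of the remaining entropy lies at a far smaller distance. In that case we increase $\sigma$ and try again. Distances lie between $1$ and $n$, which limits the number of failures.

### 4.1 Hashing at the right scale

We need the known fact that shallow circuits can count small numbers of ones (compare [1]). Let $|u|$ denote Hamming weight.

**Lemma 4.** *For integers $\sigma\ge\log n$ and $1\le t\le n$, the predicate $|u|\ge t$ on $\{0,1\}^n$ has a circuit of size $2^{O(\sigma)}$ and depth $O(1+\log t/\log\sigma)$.*

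**Proof:** A random map from $[n]$ to $t^2$ buckets is injective on a given $t$-set with probability greater than $1/2$. By a union bound there are $n$ maps such that each $t$-set is mapped injectively by one of them. Then $|u|\ge t$ if and only if, under one of these maps, at least $t$ buckets contain a one of $u$. Each bucket is tested by an OR gate. A threshold of $t^2$ bits has a formula of depth $O(\log t)$, to which we apply Lemma 1. ∎

The following construction borrows three ideas from metric geometry. Radii are defined by the mass of balls, as in Bourgain's embedding [8]. Coordinates are sampled at geometrically decreasing rates, as in [20]. Centers are chosen from the data, as in data-dependent hashing [2].

**Lemma 5.** *Let $R\ge2$, $J\ge1$ and $\sigma_0<\dots<\sigma_J$ be integers with $\sigma_0\ge\log n$ and $\sigma_J<\mathrm{Me}(D)$. Then there is $j<J$ such that, with $\sigma=\sigma_j$ and $\tau=\sigma_{j+1}$, some circuit $h$ of size $2^{O(\sigma)}$, depth $O(\log(R\tau)/\log\sigma)$, and at most $2\tau$ outputs is*
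$$\left(\frac\tau2-1,\ \frac{\log n}{J\log R}\right)\text{-spreading for }D.$$

**Proof:** *The scale.* Let $B(x,r)$ be the Hamming ball of radius $r$ about $x$. Let $r_j(x)$ be the least integer $r$ with $D(B(x,r))\ge2^{-\sigma_j}$. Since $\sigma_J<\mathrm{Me}(D)$,
$$n\ge r_0(x)\ge r_1(x)\ge\dots\ge r_J(x)\ge1.$$
Hence for each $x$ at most $\log n/\log R$ indices $j$ satisfy $r_{j+1}(x)\le r_j(x)/R$. By averaging, there is $j<J$ for which the set
$$G=\{x:\ r_{j+1}(x)>r_j(x)/R\}$$
has mass at least $1-\log n/(J\log R)$. Fix this $j$ and write $r(x)=r_j(x)$. By the definition of $r_{j+1}$,
$$D\big(B(x,r(x)/R)\big)<2^{-\tau}\qquad\text{for all }x\in G.\tag{1}$$

*The centers.* A sample of $n2^\sigma$ points from $D$ misses a given ball $B(x,r(x))$ with probability at most $e^{-n}$. There are $2^n$ choices of $x$. So we can fix a set $Z$ of at most $n2^\sigma$ points that meets all these balls.

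*The hash function.* Let $S_0=[n]$. For $1\le i\le\lambda$, form $S_i$ by keeping each element of $S_{i-1}$ independently with probability $1/2$. Write $x_S$ for $x$ with the coordinates outside $S$ set to zero. Let $A$ be an independent uniform $\tau\times n$ matrix over $GF(2)$, and put $w=12R\tau$.

Let $i(x)$ be the least $i$ such that $|(x\oplus z)_{S_i}|\le w$ for some $z\in Z$. Define
$$h(x)=\big(i(x),\ A\,x_{S_{i(x)}}\big).$$
If there is no such $i$, put $i(x)=\lambda+1$ and $h(x)=(\lambda+1,0)$. The output has at most $2\tau$ bits.

*Collisions.* Fix $x$, write $r=r(x)$, and fix $y$ at distance greater than $r/R$ from $x$. Let $i^*$ be the least $i\ge0$ with $r2^{-i}\le w/6$. Note that $i^*\le\lambda$. We bound three ways in which $h(x)=h(y)$ can occur.

1. We may have $i(x)>i^*$. Take $z\in Z\cap B(x,r)$. Then $|(x\oplus z)_{S_{i^*}}|$ is binomial with mean at most $w/6$. By the Chernoff bound it exceeds $w$ with probability at most $2^{-w}$.
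2. The strings $x$ and $y$ may agree on $S_{i^*}$. This is impossible if $i^*=0$. Otherwise $r2^{-i^*}>w/12=R\tau$, and the probability is at most $\exp(-2^{-i^*}r/R)\le e^{-\tau}$.
3. Fix sets $S_i$ for which neither of these events occurs. A collision requires $i(y)=i(x)$. The strings differ on $S_{i(x)}\supseteq S_{i^*}$, so a collision has probability at most $2^{-\tau}$ over $A$.

Thus $\Pr[h(x)=h(y)]\le3\cdot2^{-\tau}$. Together with (1), this shows that for some fixed choice of the $S_i$ and $A$,
$$\Pr_{X,Y\sim D}[X\in G\text{ and }h(X)=h(Y)]\le4\cdot2^{-\tau}.$$
For each value $a$, the left side is at least $D(G\cap h^{-1}(a))^2$. This proves the spreading property.

*The circuit.* For each $i\le\lambda$ and $z\in Z$, the entries of $u=(x\oplus z)_{S_i}$ are literals or zeros. We test whether $|u|\le w$ by Lemma 4. A constant number of further layers computes the predicates $i(x)=i$.

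For a row $a$ of $A$ we have
$$\langle a,x_{S_i}\rangle\equiv\langle a,z_{S_i}\rangle+|u\wedge a|\pmod2,$$
and the first term on the right is a constant. When $|u|\le w$, the parity of $|u\wedge a|$ is the OR, over odd $t\le\min(w,n)$, of the predicates $|u\wedge a|=t$. Lemma 4 supplies these.

The corresponding output bit of $h$ is the OR, over all $(i,z)$, of the conjunction of three conditions: $i(x)=i$, $|u|\le w$, and the value just computed for $\langle a,x_{S_i}\rangle$ is $1$. All pairs that meet the first two conditions give the same, correct, value.

Since $\tau\le n\le2^\sigma$, we use $2^{O(\sigma)}$ circuits from Lemma 4. Their thresholds are at most $w+1$. The size and depth bounds follow. ∎

### 4.2 Distributions of low entropy

For an entropy bound $k$, put
$$\kappa=\frac{\log^2k}{\log n}.$$
Thus $\kappa\to\infty$ exactly when $k=2^{\omega(\sqrt{\log n})}$.

**Theorem 1.** *Assume (SF). There is a constant $d_0$ such that, on every distribution of Rényi entropy $2^{\omega(\sqrt{\log n})}$, no algorithm with membership queries predicts circuits of depth $d_0$ and size $s$ with constant advantage in time $\mathrm{poly}(n,s)$.*

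*More precisely, there is a constant $0<c<1$ with the following property. Let $d\ge d_0$, $k\ge\log^4n$ and $2\le K\le k^{1/4}$ be integers, and let $\mathrm{Re}(D)\ge k$. Then there is $s$ with $n\le s\le2^k$ such that every predictor of size at most $s^{cK}$ for $\mathcal C(d,s)$ on $D$ has advantage at most*
$$\frac{\log K}{c\,d\,\kappa}+\frac1n.$$

**Proof:** For an integer $b\ge1$ chosen below, put
$$R=k^b,\qquad J=\left\lfloor\frac{\log k}{4\log K}\right\rfloor\ge\frac{\log k}{8\log K},\qquad\sigma_j=K^j\lceil\sqrt k\,\rceil.$$
Then $\sigma_J\le2k^{3/4}<k/2\le\mathrm{Me}(D)$. Lemma 5 gives $\sigma\ge\sqrt k$, $\tau=K\sigma$, and a circuit $h$ of depth $O(b)$ and size at most $2^{c_1\sigma}$, where $c_1\ge2$ is an absolute integer. This circuit is $(\tau/2-1,\eta)$-spreading with $\eta\le8\log K/(b\kappa)$.

Apply Lemma 3(a) with $c_1\sigma$ in place of $\sigma$ and with $\ell=c_1\tau\le(c_1\sigma)^2$. The hard class has depth at most $c_2b$ and size at most $s=2^{c_2\sigma}$, for an integer $c_2$ that depends only on $\alpha$. Note that $n\le s\le2^k$. Since $\tau\ge\log^2n$, every predictor of size at most $2^{\tau/4}=s^{K/(4c_2)}$ has advantage at most
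$$\eta+2^{1-\tau/4}+2^{-\ell}\le\eta+1/n.$$
Taking $d_0=c_2$, $b=\lfloor d/c_2\rfloor$ and $c=1/(16c_2)$ proves the precise statement.

For the first statement, a polynomial time algorithm gives predictors of size at most $s^{cK}$ for all $s\ge n$, with $K$ constant. The bound on their advantage tends to zero as $\kappa\to\infty$. ∎

With a larger $R$, a constant number of scales suffices. This covers every non-trivial distribution, with targets of polynomial size and the weaker assumption.

**Theorem 2.** *Assume (F), and fix $\delta,\gamma,a>0$. There is a polynomial $p$ such that, for every non-trivial $D$ and all large $n$, there is $s$ with $n\le s\le p(n)$ for which no predictor of size $s^a$ has advantage $\gamma$ for $\mathcal C(\delta\log n/\log\log n,\ s)$ on $D$.*

**Proof:** For a constant $0<\delta'\le1$ and a constant integer $K\ge2$, put
$$R=\lceil n^{\delta'}\rceil,\qquad J=\lceil2/(\gamma\delta')\rceil,\qquad\sigma_j=K^j\lambda.$$
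Then $\sigma_J=O(\log n)$, so $\sigma_J<\mathrm{Me}(D)$, and Lemma 5 applies with $\eta\le\gamma/2$. Continue as in the proof of Theorem 1, using Lemma 3(b) with parameter $\delta'$.

The hard class has depth $O(\delta'\log n/\log\log n)$ and size $s=2^{c_2\sigma}\le2^{c_2\sigma_J}=\mathrm{poly}(n)$. Both $c_2$ and the constant hidden in the depth are absolute. Predictors of size $s^{K/(4c_2)}$ have advantage at most $\gamma/2+o(1)$. Take $\delta'$ small enough in terms of $\delta$, and take $K\ge4c_2a$. ∎

### 4.3 Weak prediction

At higher entropy, ordinary sparse hashing in the manner of [7, 10] suffices, and there is no exceptional set.

**Theorem 3.** *Assume (SF). Let $\mathrm{Re}(D)\ge k$, and let $\sigma,t$ be integers with $\log n\le\sigma\le t\le k/4$. Then no predictor of size $2^{t/16}$ has advantage $2^{-t/16}$ on $D$ for circuits of size $2^{O(\sigma)}$ and depth $O(\log(nt/k)/\log\sigma)$.*

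**Proof:** Put $r=k/(4\log(n+1))$. A ball of radius $r$ has at most $2^{k/4}$ points, and hence mass at most $2^{-k/4}\le2^{-t}$.

Choose $t$ output bits independently. For each, draw $q=\lceil n/r\rceil$ coordinates with replacement and take a random linear combination of them over $GF(2)$. Two points at distance greater than $r$ agree on this bit with probability at most $(1+1/e)/2<0.69$. So some choice $h$ has collision probability at most $2^{-t}+0.69^t\le2^{-t/2}$. This $h$ is $(t/4,0)$-spreading.

We have $q=O((n/k)\log n)$. By Lemma 1, $h$ has depth $O(\log(nt/k)/\log\sigma)$ and size at most $2^{c_1\sigma}$ for a constant integer $c_1$. Apply Lemma 3(a) with $c_1\sigma$ and $\ell=c_1t$. The advantage is at most $2^{-3t/16}+2^{-t}<2^{-t/16}$. ∎

Take $\sigma=\lambda$ and $t=\min(\lfloor k/4\rfloor,\lambda^2)$. For every $k=\omega(\log n)$, circuits of a fixed polynomial size and depth
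$$O\left(1+\frac{\log(n/k)}{\log\log n}\right)\tag{2}$$
are then not weakly predictable on any distribution of entropy at least $k$. This depth is constant when $k\ge n/\log^{O(1)}n$.

Alternatively, take $\sigma=\lceil\sqrt k\rceil$ and $t=\lfloor k/4\rfloor$. When $k=n^{\Omega(1)}$, constant depth circuits are then not weakly predictable in time $\mathrm{poly}(n,s)$.

## 5 Characterizations of Learnability

### 5.1 Arbitrary distributions

For formulas, the Rényi entropy of $D$ decides weak predictability. For $AC^0$ we replace it by the following quantity.

**Definition 2.** *The Rényi entropy of $D$ visible to $\mathcal C$, written $\mathrm{Re}_{\mathcal C}(D)$, is the maximum of $\mathrm{Re}(h(D))$ over all tuples $h=(f_1,\dots,f_{\lambda^2})$ of members of $\mathcal C$.*

If $\mathcal C$ contains all parities, linear hashing shows that $\mathrm{Re}_{\mathcal C}(D)$ is within one bit of $\min(\mathrm{Re}(D),\lambda^2)$. The next lemma is the counterpart of Theorem 5 of [17]. It uses sparse minimax strategies [22], which were applied to non-uniform learning in [25].

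**Lemma 6.** *Let $\mathcal C=\mathcal C(d,s)$ and $v=\mathrm{Re}_{\mathcal C}(D)\le\lambda^2/2$. Then $\mathcal C$ has a predictor on $D$ of size $4^v\mathrm{poly}(n,s)$ and advantage at least $2^{-v}/10$ that uses one labeled example and no membership queries.*

**Proof:** Put $t=\lambda^2$. For $h\in\mathcal C^t$, let $P_h$ take an example $(Y,f(Y))$ and a challenge $X$. It guesses $f(Y)$ if $h(X)=h(Y)$, and tosses a coin otherwise.

Let $\mu$ be any distribution on $\mathcal C$, and put $q=q(X,Y)=\Pr_{f\sim\mu}[f(X)=f(Y)]$. Every tuple has collision probability at least $2^{-v}$, so $E[q^t]\ge2^{-v}$. For independent $f\sim\mu$ and $h\sim\mu^t$, Jensen's inequality shows that the success probability of $P_h$ exceeds $1/2$ by
$$E[q^{t+1}]-\tfrac12E[q^t]\ \ge\ E[q^t]\left(E[q^t]^{1/t}-\tfrac12\right)\ \ge\ 2^{-v}\left(2^{-1/2}-\tfrac12\right)\ \ge\ 2^{-v}/5.$$

By the minimax theorem, some distribution on tuples $h$ achieves this advantage against every $f\in\mathcal C$. Sample $O(4^v\log|\mathcal C|)$ tuples from it. By Hoeffding's inequality and a union bound over $\mathcal C$, for some sample the uniform mixture of the corresponding $P_h$ has advantage at least $2^{-v}/10$. Finally, $\log|\mathcal C|=\mathrm{poly}(n,s)$. ∎

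**Theorem 4.** *Assume (SF), and let $D$ be any family of distributions. The following are equivalent, where each statement ranges over all classes $\mathcal C=\mathcal C(d,p(n))$ with $d$ constant and $p$ a polynomial.*

1. *Every $\mathcal C$ has polynomial size weak predictors on $D$ with membership queries.*
2. *Every $\mathcal C$ satisfies $\mathrm{Re}_{\mathcal C}(D)=O(\log n)$.*
3. *Every $\mathcal C$ has polynomial size weak predictors on $D$ that use one labeled example and no queries.*

**Proof:** Lemma 6 shows that 2 implies 3, and clearly 3 implies 1.

Assume 1, and let $h$ attain $v=\mathrm{Re}_{\mathcal C}(D)$. Then $h$ is $(v/2,0)$-spreading. Apply Lemma 3(a) with $\sigma=O(\log n)$ and $\ell=\lambda^2$. We obtain a class of depth $d+O(1)$ and polynomial size for which predictors of polynomial size $T$ have advantage at most $T2^{-v/2}+2^{-\lambda^2}$. Statement 1 for this class forces $v=O(\log n)$. ∎

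### 5.2 Nested subcubes

The rest of this section uses no cryptographic assumption. A *$p$-restriction* leaves each variable free with probability $p$ and otherwise sets it to a fair bit, independently. We use two known results.

**Fact 2** (Håstad [15], in decision tree form). *After a $p$-restriction, a DNF or CNF of width $t$ has decision tree depth greater than $t$ with probability at most $(5pt)^t$.*

**Fact 3** (Kushilevitz and Mansour [19]). *A function of decision tree depth at most $t$ can be learned exactly from membership queries, with probability at least $1-\delta$, in time $\mathrm{poly}(n,2^t,\log(1/\delta))$.*

The next lemma is the usual consequence of Fact 2, as in [21].

**Lemma 7.** *If $f\in\mathcal C(d,s)$ and $p\le(10t)^{-d}$, then after a $p$-restriction $f$ has decision tree depth greater than $t$ with probability at most $s2^{-t}$.*

**Proof:** Apply $d$ successive $1/(10t)$-restrictions, one for each layer. A gate whose inputs have decision trees of depth $t$ is a DNF or CNF of width $t$. By Fact 2, it fails to acquire such a tree in its round with probability at most $2^{-t}$. Sum over the gates. Restricting further cannot increase the depth. ∎

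Fix integers $\Lambda\ge\log n$, $J\ge1$ and $n_J$. Put $\rho=(n/n_J)^{1/J}$ and $n_j=n\rho^{-j}$. We require
$$\rho\ge16,\qquad n_J\ge64\cdot2^J\Lambda.\tag{3}$$
Build a random tree of height $J$ whose nodes are subcubes, called *cells*. The root, at level $0$, is $\{0,1\}^n$. Each cell at level $j-1$ has $2^{2^j\Lambda}$ children, obtained from it by independent $1/\rho$-restrictions. The number $M_j$ of cells at level $j\ge1$ satisfies
$$2^{2^j\Lambda}\le M_j\le2^{2^{j+1}\Lambda},$$
and the whole tree has at most $2^{2^{J+1}\Lambda}\le2^{n_J/32}$ cells.

A circuit may be tailored to the first few levels of the tree. It is too small to be tailored to the later ones, which therefore act on it as random restrictions.

**Lemma 8.** *Some tree has the following properties.*

*(a) Every cell at level $j$ has dimension between $n_j/2$ and $2n_j$.*

*(b) Points in different cells at level $j$ are at distance greater than $3n_j$.*

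*(c) Let $t\ge\Lambda$ and $1\le i\le j\le J$ be integers with $2^i\Lambda\ge6t$. Let $f\in\mathcal C(d,s)$, where $s\le2^t$ and $\rho^{j-i+1}\ge(10t)^d$. Then $f$ has decision tree depth greater than $t$ on at most an $(s+1)2^{-t}$ fraction of the cells at level $j$.*

**Proof:** The dimension of a cell at level $j$ is binomial with mean $n_j$. It violates (a) with probability at most $2e^{-n_j/8}$.

For two siblings at level $j$, the number of coordinates that they fix to opposite values is binomial with mean
$$\tfrac12n_{j-1}(1-1/\rho)^2\ge7n_j.$$
It is at most $3n_j$ with probability at most $e^{-7n_j/8}$. A union bound over cells and pairs of siblings gives total failure probability at most $3\cdot2^{n_J/16}e^{-n_J/8}=o(1)$. Any two cells at level $j$ lie in distinct siblings at some level $i\le j$, and $n_i\ge n_j$. This gives (a) and (b).

For (c), fix $t,i,j$ and a circuit $f$, and let $d$ and $s$ be its actual depth and size. Condition on the tree down to level $i-1$. For each cell at level $i$, consider the fraction of its descendants at level $j$ on which $f$ has decision tree depth greater than $t$. These $M_i\ge2^{6t}$ fractions are independent.

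Each descendant is a $\rho^{-(j-i+1)}$-restriction of its ancestor at level $i-1$. By Lemma 7, each fraction therefore has expectation at most $s2^{-t}$. By Hoeffding's inequality, their average exceeds $(s+1)2^{-t}$ with probability at most $\exp(-2\cdot16^t)$.

Since $n\le2^t$, there are at most $2^{5\cdot4^t}$ circuits of size at most $2^t$. There are at most $n^2$ pairs $(i,j)$. Hence (c) fails with probability at most
$$\sum_{t\ge\Lambda}n^2\,2^{5\cdot4^t}\exp(-2\cdot16^t)=o(1).\qquad∎$$

Fix such a tree. The *tree distribution* picks a uniform leaf and then a uniform point in it. By (a), its minimum entropy is at least $n_J/2$ and its support has at most $2^{3n_J}$ points. By (b), the cells of each level are disjoint, and so they have equal mass.

Table lookup from $\lceil2^{3n_J}/\epsilon\rceil$ examples predicts any target on this distribution with error at most $\epsilon$. For small circuits there is a much faster method.

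**Lemma 9.** *Given $d,s,\epsilon$, put*
$$t=\max\{\Lambda,\lceil\log(8ns/\epsilon)\rceil\},\qquad u=\left\lceil\frac{d\log(10t)}{\log\rho}\right\rceil.$$
*If $6\cdot2^ut\le2^J\Lambda$, then $\mathcal C(d,s)$ can be predicted on the tree distribution, with membership queries and error at most $\epsilon$, in time $2^{O(2^ut)}$. The algorithm needs $\Lambda,J,n_J$ but does not need the tree.*

**Proof:** Let $i$ be least with $2^i\Lambda\ge6t$, and let $j=i+u-1$. Since $t\ge\Lambda$, we have $i\ge1$ and $2^i\Lambda<12t$. Hence $2^j\Lambda<6\cdot2^ut$, which gives $j\le J$ and $M_j\le2^{12\cdot2^ut}$. The algorithm is as follows.

1. Draw $Q=\lceil8nM_j/\epsilon\rceil$ examples. Put two of them in the same group if their distance is at most $2n_j$. By (a) and (b), this groups them according to their cells at level $j$.
2. For each group compute its *hull*, the smallest subcube that contains it. The hull lies inside the cell of the group.
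3. Run the algorithm of Fact 3 on the target restricted to each hull, with depth bound $t$ and $\delta=\epsilon/4$. Stop any run that exceeds its time bound.
4. If the challenge lies in a hull for which a hypothesis was obtained, use that hypothesis. Otherwise guess $0$.

The running time is $\mathrm{poly}(Q,2^t)=2^{O(2^ut)}$.

To bound the probability that the challenge lies in no hull, we use a leave-one-out argument as in [16]. Consider the $Q$ examples together with the challenge. Call one of these points *exposed* if it lies outside the hull of the other points in its cell. An exposed point is, for some coordinate and some bit, the only one of the points in its cell that has that bit in that coordinate. So each cell contains at most $2n$ exposed points. By symmetry, the challenge is exposed with probability at most $2nM_j/(Q+1)\le\epsilon/4$.

By (c), the probability that the target has decision tree depth greater than $t$ on the cell of the challenge is at most $(s+1)2^{-t}\le\epsilon/4$. If neither event occurs, the guess is correct unless the run on the hull of the challenge failed. That has probability at most $\epsilon/4$. ∎

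### 5.3 Tight bounds

In the following theorems the algorithm is given the entropy parameter $k$. We first match Theorem 1.

**Theorem 5.** *Let $\log^2n\le k\le n^{1/8}$. There is a distribution $D$ with $\mathrm{Re}(D)\ge k$ on which, for all $d,s,\epsilon$, the class $\mathcal C(d,s)$ can be predicted with membership queries and error at most $\epsilon$ in time*
$$(ns/\epsilon)^{O(4^{d\kappa})}.$$
*For $k=2^{A\sqrt{\log n}}$ this is polynomial for all constants $A$ and $d$.*

**Proof:** Take $\Lambda=\lambda$. Let $J$ be least with $32\cdot2^J\lambda\ge k$, and put $n_J=64\cdot2^J\lambda$. Then $2k\le n_J<4k$ and $1\le J\le\log k$. Therefore
$$\log\rho\ge\frac{\log(n/(4k))}{\log k}\ge\frac{\log n}{2\log k}\ge4.$$
So (3) holds, and the tree distribution has entropy at least $k$.

Let $t,u$ be as in Lemma 9, and note that $2^t=O(ns/\epsilon)$. If $10t>k$, table lookup takes time $2^{O(t)}$. Otherwise $u\le1+2d\kappa$, so it suffices to achieve time $2^{O(2^ut)}$. Lemma 9 does so when $6\cdot2^ut\le2^J\lambda$. In the remaining case $n_J<384\cdot2^ut$, and table lookup does so. ∎

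Suppose that $d\ge d_0$ is fixed, $\kappa\to\infty$, and $k\le n^{1/(8d)}$. Apply Theorem 1 with $K=\lfloor2^{cd\kappa/8}\rfloor$. On every distribution of entropy at least $k$, error $1/4$ then requires time $(ns)^{2^{\Omega(d\kappa)}}$ for some $s$. Theorem 5 achieves time $(ns)^{2^{O(d\kappa)}}$ for all $s$ on one such distribution. These are the matching bounds stated in the introduction.

Next we consider targets of polynomial size.

**Theorem 6.** *Let $d=d(n)\ge1$ and $k=k(n)\ge1$ satisfy $\log(n/k)=\omega(d\log\log n)$. There is a distribution $D$ with $\mathrm{Re}(D)\ge\max(k,\sqrt n)$ on which the following holds. Whenever $s$ and $1/\epsilon$ are polynomially bounded in $n$, the class $\mathcal C(d,s)$ can be predicted with membership queries and error at most $\epsilon$ in time $(ns/\epsilon)^{O(1)}$. The exponent is an absolute constant.*

**Proof:** Take $\Lambda=\lambda$ and $n_J=2\lceil\max(k,\sqrt n)\rceil$. The hypothesis implies
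$$g=\frac{\log(n/n_J)}{d\log\log n}\to\infty.$$
Let $J=\lfloor\min(g/2,\log\log n)\rfloor$. Then $J\to\infty$, $\rho\ge(\log n)^{2d}$, and (3) holds.

In Lemma 9 we have $t=O(\log n)$, so $10t\le\log^2n$ and $u=1$. Since $J\to\infty$, the condition $12t\le2^J\lambda$ holds for large $n$. The running time is $2^{O(t)}$. ∎

Thus the depth (2) is optimal up to a constant factor over the whole range of $k$. Taking $k=\sqrt n$ shows that Theorem 2 fails for every depth $o(\log n/\log\log n)$. Taking $k=n/\log^{\omega(1)}n$, with $d$ growing slowly enough, gives one distribution of entropy at least $k$ on which all of $AC^0$ is learnable in polynomial time. In particular, the hardness of $AC^0$ proved in [17] does not extend to all non-trivial distributions.

The last entry of the table follows by mixing tree distributions.

**Theorem 7.** *Let $k=n^{o(1)}$. There is a distribution $D$ with $\mathrm{Re}(D)\ge k$ on which, for every constant $d$ and all $s$, the class $\mathcal C(d,s)$ can be predicted with membership queries and advantage at least $1/n$ in time $\mathrm{poly}(n,s)$.*

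**Proof:** We may assume that $k\ge\log^2n$ is an integer. For each integer $\Lambda$ with $\lambda\le\Lambda\le k$, take a tree distribution $D_\Lambda$ on $n-\lambda$ variables with $J=4$ and $n_J=1024k$. Here $\rho=n^{1/4-o(1)}$, and (3) holds.

To sample $D$, choose $\Lambda$ uniformly, write it as a tag in $\lambda$ coordinates, and draw the remaining coordinates from $D_\Lambda$. Then $\mathrm{Re}(D)\ge k$, and the support of $D$ has $2^{O(k)}$ points.

Given $s$, put $\Lambda=\lceil\log(32ns)\rceil$. If $\Lambda>k$, table lookup takes polynomial time. Otherwise apply Lemma 9 to $D_\Lambda$ with $\epsilon=1/4$. We have $t=\Lambda$, and $u=1$ because $(10k)^d=n^{o(1)}$. So the condition of the lemma holds.

Use only examples with tag $\Lambda$, and fix this tag in all queries. Polynomially many draws from $D$ supply enough such examples with probability at least $7/8$. A challenge with tag $\Lambda$ is then predicted correctly with probability at least $5/8$. On other challenges, toss a coin. The advantage is at least $1/(8k)\ge1/n$. ∎

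## 6 Additional Remarks

Factoring enters only through Fact 1 and Lemma 2. The hardness results hold equally with any pseudo-random function in $NC^1$ of the corresponding security, polynomial or sub-exponential, against non-uniform tests.

For product distributions with arbitrary biases, Kharitonov's criterion does carry over to $AC^0$ unchanged. Let $D$ be a non-trivial product distribution with most likely string $z$. The weights $-\log\Pr[X_i=z_i]$ lie in $[0,1]$ and sum to $\mathrm{Me}(D)=\omega(\log n)$. Greedily form $\omega(\log n)$ disjoint blocks of coordinates, each of weight between $1/2$ and $3/2$. Whether $X$ differs from $z$ on a block is an OR of literals. These bits are independent, and each has collision probability at most $0.6$. So the entropy visible to single OR gates is $\omega(\log n)$, and under (SF) the proof of Theorem 4 rules out weak prediction of $AC^0$ on $D$.

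Two questions remain open. Our easy distributions come from the probabilistic method, and we do not know whether the thresholds are the same for distributions that can be sampled in polynomial time. Also, the depth $d_0$ in Theorem 1 depends on the exponent in (SF), and we do not know whether depth three suffices.
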